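\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cE{{\cal E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Estimating the Self-Consistency of LLMs over Many Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

A large language model (LLM) that works as an agent answers a sequence of prompts, and each answer influences what the environment (a user or a tool) sends next. For one turn and a binary answer, Nowak \cite{nowak} measures self-consistency by the chance that a sampled answer differs from the most probable one. Spending $B=mn$ calls on $m$ prompts and $n$ repetitions estimates it with mean squared error $O(B^{-1/2})$. This note asks what the same measurement costs for conversations of up to $H$ turns, with independent calls and any number of possible answers.

Repeating LLM calls is no longer enough. If $H\ge2$ and the environment cannot be copied in mid-conversation, the minimax root mean squared error tends to exactly $1/8$ as the budget grows. If it can be copied, accuracy $\varepsilon$ is attainable for every model with $O(\log(1/\varepsilon))$ simultaneous copies and $H\varepsilon^{-O(1)}$ calls. When $\varepsilon$ is small and $H$ exceeds a constant multiple of $\log(1/\varepsilon)$, this number of copies is optimal up to a constant factor, and the exponent of $1/\varepsilon$ must be strictly larger than $2$.

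Recent work scores the consistency of agents by comparing independent rollouts \cite{mehta,abich}. The quantity studied here is instead a nested expectation of depth $H$. For one turn and finitely many answers, multilevel Monte Carlo already gives mean squared error $O(B^{-1}\log^2B)$ \cite{giles}. For many turns, the available bounds are exponential in the depth \cite{kearns,sen}, require a discount bounded away from one \cite{beck}, or, for optimal stopping, are at least exponential in $1/\varepsilon$ \cite{goldberg}. Our upper bounds build on the ideas of iterated supersolutions \cite{glasserman,goldberg}, policy iteration \cite{kolodko}, and martingales formed from approximate policies \cite{andersen}. Our hierarchy of copies is a quantitative relative of the Hoover--Keisler ranks \cite{hoover}. Our lower bound on calls iterates a one-turn construction with symmetric biases at many scales \cite{dewa,nguyen}, and treats interleaved samples one stream at a time as in \cite{lee}.
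\medskip

A \emph{context} $h=(x_1,y_1,\dots,x_t)$ lists the prompts and answers so far, all taken from countable sets. The LLM answers $y$ with probability $p_y=p(y\mid h)$. The environment then draws from $q(\cdot\mid h,y)$, which either supplies the next prompt or ends the conversation. It also draws the first prompt, and it always ends within $H$ turns. A \emph{reference} $f$ assigns an answer to each context. The self-consistency error is
$$\cE \ := \ \min_f \ \P\big(y_t\neq f(h_t)\mbox{ for some }t\big) \ .$$
This is the total variation distance from the law of the conversation to its law under the nearest deterministic agent. For $H=1$ and binary answers it is the error in \cite{nowak}.

For a function $F$ of contexts, let $F(h,y)$ be its mean at the context that follows $(h,y)$. Let $F(\emptyset)$ be its mean at the first context, and write $\bot$ for the end. Backward induction gives $\cE=1-V(\emptyset)$, where
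$$V(\bot)=1, \qquad V(h)=\max_y \ p_y\,V(h,y) \ .$$
The best reference need not take the majority answer, since that answer may lead to a very unpredictable continuation.

A \emph{session} is a live copy of the environment at some context. An estimator may open a new session, advance a session by sending it an answer, copy a session, or discard one. It may call the LLM at any context that a session has produced. Each draw from $p$ or $q$ is one call and uses independent randomness. Let $R_d(B,H)$ be the minimax value of $\E[(\widehat\cE-\cE)^2]$ over all $(p,q)$, for adaptive estimators that make at most $B$ calls and hold at most $d\ge1$ sessions at a time. Sampling $m$ conversations and repeating each LLM call $n$ times uses $d=1$.

\begin{thm}\label{sessions}
Let $e_d(H)=\lim_{B\to\infty}R_d(B,H)^{1/2}$. If $H\le d$, then $e_d(H)=0$. If $H>d$, then
$$\frac12\Big(\frac14\Big)^d \ \le \ e_d(H) \ \le \ \frac12\Big(\frac34\Big)^d \ .$$
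The lower bound is an equality when $H=d+1$, and when $d=1$ and $H\ge2$.
\end{thm}

\begin{thm}\label{calls}
There are absolute constants $C,c,\gamma>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $B\ge H$ and $d\ge C\log(2B/H)$, then $R_d(B,H)\le C\,(H/B)^{\gamma}$.
\item[(b)] If $2\le H\le B\le 2^H$, then $R_d(B,H)\ge c\,(H/B)^{1-\gamma}$ for every $d$.
\end{itemize}
\end{thm}

Thus vanishing error needs one session per turn, but the error falls geometrically in the number of sessions however long the conversation is. The ratio $B/H$ is, up to a constant, the number of full conversations that the budget buys. The error falls as a power of this number, with no further dependence on the length or the vocabulary. The exponents in (a) and (b) do not match, and the $\gamma$ proved here is far too small for practical use.

\paragraph{Repeating Each Call.}
Whenever a context is produced, call the LLM there $n$ times and attach the empirical distribution $\widehat p$ to it. In the \emph{empirical model}, these attachments are part of the environment's randomness and the LLM answers according to $\widehat p$. Let $\cE_n$ be the self-consistency error of this model. The $n^{-1/2}$ bias bound of \cite{nowak} does not accumulate over turns.

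\begin{lem}\label{bias}
For every $H$, $p$ and $q$, we have $0\le\cE-\cE_n\le n^{-1/2}$.
\end{lem}

\begin{proof}
The empirical value, averaged over the attachment at $h$, satisfies $\widetilde V(h)=\E\max_y\widehat p_y\widetilde V(h,y)$. Jensen's inequality gives $\widetilde V\ge V$. Put $b=n^{-1/2}$ and suppose that $\widetilde V\le V+b$ at later contexts. Bounding a maximum by a Euclidean norm gives
\begin{eqnarray*}
\widetilde V(h)-V(h) &\le& \E\max_y\big\{p_yb+(\widehat p_y-p_y)\widetilde V(h,y)\big\}\\
&\le& \Big(\sum_y \big[p_y^2b^2+p_y(1-p_y)/n\big]\Big)^{1/2} \ = \ b \ .
\end{eqnarray*}
Backward induction completes the proof.
\end{proof}

For upper bounds we may therefore work in the empirical model. There $p(\cdot\mid h)$ is known at every produced context and has at most $n$ atoms.

For lower bounds we use \emph{fresh} contexts, which never repeat and carry conditionally independent hidden variables. Formally, each fresh prompt is uniform on $N$ symbols, and the hidden variables are drawn once for every node of the resulting finite tree. Fix $B$ and let $N\to\infty$. The chance of drawing a fresh context twice tends to zero. By the law of large numbers at each depth, $\cE$ converges in probability to the value computed with exact means. Testing lower bounds for fresh contexts are therefore lower bounds for $R_d(B,H)$.

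\begin{proof}[Proof of Theorem \ref{sessions}]
\emph{Lower bound.} Give every context a level and a hidden sign. Level $0$ is a last turn. Its answer is deterministic for sign $+$ and uniform on $N$ symbols for sign $-$, so the limiting values are $v_0^+=1$ and $v_0^-=0$.

At level $j\ge1$ the answer $y$ is a fair bit, and it leads to a fresh context of level $j-1$. Any other answer ends the conversation. A context of sign $+$ holds a hidden fair bit $\omega$, and all its children after answer $y$ have sign $(-1)^{y+\omega}$. The children of a context of sign $-$ have independent fair signs. Hence
$$v_j^+=v_{j-1}^+/2,\qquad v_j^-=(v_{j-1}^++v_{j-1}^-)/4,\qquad v_j^+-v_j^-=4^{-j} \ .$$
Compare the two models whose first contexts all have level $d$, with sign $+$ in one model and sign $-$ in the other.

Call a produced context \emph{full} if it has level $0$ or has two full children. If a context is not full, the likelihood of the observations at and below it does not depend on its sign. Indeed, by induction that likelihood depends on the sign of at most one child, and a single child's sign is fair in both cases.

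To make a context $h$ of level $j$ full, the estimator must at some time hold $j+1$ sessions at or below $h$. This is clear for $j=0$. For $j\ge1$, each of two full children has a time with $j$ sessions at or below it. At the earlier of these times, a further session must sit at $h$ or in the other child's subtree, because $h$ is produced only once.

With $d$ sessions no first context can be full. The two models give the same law of observations, and their errors differ by $4^{-d}$. Thus $e_d(H)\ge4^{-d}/2$ for $H>d$.

\emph{One session.} Call the LLM twice per turn and continue while the two answers agree. The chance $W$ of reaching the end satisfies $W(h)=\sum_yp_y^2W(h,y)$. We also have
$$\sum_yp_y^2\,V(h,y)\le V(h),\qquad V(h)^2\le\sum_yp_y^2\,V(h,y)^2 \ .$$
Induction and Jensen's inequality give $V-1/4\le V^2\le W\le V$. So $W(\emptyset)+1/8$ is within $1/8$ of $V(\emptyset)$, and $e_1(H)\le1/8$.

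\emph{Short conversations.} From here on we use the empirical model, with $n$ arbitrarily large. To \emph{compute} a number will mean to estimate it to any prescribed accuracy and confidence, using a number of calls that does not depend on $(p,q)$.

If at most $j+1$ turns remain at $h$, nested averaging computes $V(h)$ with a session at $h$ and $j$ spare sessions. This proves $e_d(H)=0$ for $H\le d$.

We claim that with one session fewer, and without preserving the session at $h$, we can draw a bounded variable whose mean lies in $[V(h)-4^{-j},V(h)]$, up to an arbitrarily small error. For $j=0$, output zero. For $j\ge1$, put $a=4^{1-j}$. Using the $j-1$ spare sessions and the claim for $j-1$, locate each $w_y=p_yV(h,y)$ in an interval $[l_y,l_y+p_ya]$. Sampling error is absorbed by an arbitrarily small increase in $a$. Choose $t$ so that the numbers
$$\lambda_y=\min\Big\{1,\ \frac{(l_y+p_ya-t)_+}{p_ya}\Big\}$$
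sum to one over the support of $p$. Checking the endpoints of the interval shows that $(w_y-t)_+-\lambda_y(w_y-t)\le p_ya\lambda_y(1-\lambda_y)$. Therefore
$$\sum_y\lambda_yw_y \ \le \ V(h) \ \le \ t+\sum_y(w_y-t)_+ \ \le \ \sum_y\lambda_yw_y+a/4 \ .$$
Draw $y$ from $\lambda$, advance the session, compute $V$ at the next context, and multiply it by $p_y$. This proves the claim. Taking $j=d$, averaging, and adding $4^{-d}/2$ gives $e_d(d+1)\le4^{-d}/2$.

\emph{Conversations of any length.} We construct functions $U_k$ with $U_k(\bot)=1$ such that, for all $h$ and $y$,
$$c_y:=U_k(h)-p_yU_k(h,y)\ge0,\qquad U_k(h)-V(h)\le(3/4)^k \ .$$
The first condition implies $U_k\ge V$. Start with $U_0=1$. Given $U_k$, measure $c_y$, the error $E=U_k-V$, and the correction $Y$ below in units of $(3/4)^k$. Then $0\le E\le1$ and $E(h)=\min_y\{c_y+p_yE(h,y)\}$, where $y$ ranges over the support of $p$.

Let answer $1$ be a most probable one, and let $b$ be the minimum of $1/2$ and the $c_y$ with $y\ne1$. Put $\phi(z)=\min\{b,c_1+p_1z\}$ and $\beta=2(\phi(1/2)-\phi(0))$. Define
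$$Y(\bot)=0,\qquad Y(h)=\phi(0)+\beta\,Y(h,1),\qquad U_{k+1}=U_k-Y \ .$$
Write $z=Y(h,1)$. Since $Y(h)$ lies on the chord of the concave function $\phi$ over $[0,1/2]$, induction gives $0\le Y(h)\le\phi(z)\le1/2$. Thus $Y(h)\le c_y+p_yY(h,y)$ for every $y$, which is the first condition for $U_{k+1}$.

We next prove $E\le1/2+2Y$ by backward induction. We know that
\begin{equation}\label{two}
E(h)\le c_1+p_1(1/2+2z),\qquad E(h)\le b+1/2 \ ,
\end{equation}
the second because $E\le1$ and $p_y\le1/2$ for $y\neq1$. If $c_1\ge b$, then $Y(h)=b$ and the second bound suffices. If $c_1+p_1/2\le b$, then $Y(h)=c_1+p_1z$ and the first suffices. Otherwise $b=c_1+\beta/2$ and $Y(h)=c_1+\beta z$, with $0<\beta<p_1$. There are three cases.
\begin{itemize}
\item If $p_1\le1/2$, then $E(h)\le c_1+1/2$.
\item If $b=1/2$, average the first bound in (\ref{two}) and $E(h)\le1$ with weights $\beta$ and $1-\beta$. Since $1-\beta=2c_1$, this gives $E(h)\le1/2+2c_1+2\beta z$.
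\item If $b<1/2$ and $p_1>1/2$, then $E(h)\le b+1-p_1$. Average the first bound in (\ref{two}) and this one with weights $\beta/p_1$ and $1-\beta/p_1$ to get
$$E(h)\le\frac12+c_1+2\beta z-\frac{(2p_1-1-\beta)^2+(1-p_1)(2p_1-1)}{2p_1} \ .$$
\end{itemize}
So $E\le1/2+2Y$ in all cases, and $E-Y\le E/2+1/4\le3/4$. This is the second condition for $U_{k+1}$.

Finally, $U_k(h)$ and $U_k(h,y)$ can be computed with $k$ spare sessions while the session at $h$ is preserved. This is trivial for $k=0$. For the next step, $Y(h,y)$ is the mean of $\sum_t\phi_t(0)\prod_{s<t}\beta_s$ along a continuation that always sends answer $1$. One spare session follows this continuation. The other $k$ compute the $c_y$ at each turn, and $\phi_t(0)$ and $\beta_t$ are Lipschitz functions of these. No session has to be preserved at the start, so $d$ sessions compute $U_d(\emptyset)$. Subtracting $(3/4)^d/2$ proves the upper bound.
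\end{proof}

\paragraph{Reduction to a Stopping Problem.}
We turn to Theorem \ref{calls}(a). Fix $n\ge2$ and use the empirical model. Split each choice of answer into successive two-way \emph{forks}, between the first remaining answer and the rest, with their conditional probabilities. This leaves $V$ unchanged. A context whose $n$ answers agree has no fork. The branches of a fork have probabilities $1-\eta$ and $\eta$, with $1/n\le\eta\le1/2$. Assign value zero to any fork after the first $n^2$ in a conversation. This changes $V(\emptyset)$ by at most $(1-1/n)^{n^2}\le n^{-1/2}$.

Define a Markov chain $Z_t$ as follows. Its states are the start $z_0$, the forks $z$, their lighter branches $z^*$, the end $\bot$, and an absorbing state $\dagger$ of value zero. From a fork it moves to $\dagger$ with probability $\eta(z)$, and otherwise follows the heavier branch to the next fork or the end. From $z_0$ or $z^*$ it moves to the next fork or the end. It moves from $\bot$ to $\dagger$, and truncated forks are identified with $\dagger$. A transition takes at most $(n+2)H$ calls, and absorption takes at most $T=n^2+2$ transitions. From now on, \emph{cost} means the expected number of transitions.

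Put $\eta=0$ away from forks, and let $r$ be the indicator of $\bot$. The recursion for $V$ becomes
$$V=\max\{g,Q\},\qquad Q(z)=\E_zV(Z_1),\qquad g(z)=r(z)+\eta(z)Q(z^*) \ .$$
We want $Q(z_0)$. This is a stopping problem whose unknown reward $g$ depends on its own solution. Since the chain is absorbed only once, $\E_z\sum_t\eta(Z_t)\le1$.

Let $\delta=V-Q\ge0$. Stopping times may use auxiliary randomness that does not anticipate the chain. Call a stopping time $\rho$, between $1$ and the first positive time at $\dagger$, \emph{$a$-good} from $z$ if
$$A_\rho \ := \ \E_z\sum_{1\le t<\rho}\delta(Z_t) \ = \ Q(z)-\E_zV(Z_\rho) \ \le \ a \ .$$
For $F\ge0$, let $\|F\|_a$ be the supremum of $\E_z\sum_{t=1}^{\rho}F(Z_t)$ over all $z$ and all $a$-good $\rho$. It is nondecreasing in $a$. Mixing an arbitrary $\rho$ with the constant time $1$ shows that
\begin{equation}\label{scale}
\E_z\sum_{t=1}^\rho F(Z_t) \ \le \ \max\{1,A_\rho/a\}\,\|F\|_a \ .
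\end{equation}

A \emph{rule} $s$ is a procedure that, at state $z$, uses fresh simulations of cost $\kappa_s(z)$ and then \emph{fires} with probability $s(z)$. Every rule fires at $\dagger$ at no cost. If stopping is allowed only when $s$ fires, the values are
$$V^s=Q^s+s\,(g-Q^s)_+,\qquad Q^s(z)=\E_zV^s(Z_1) \ .$$

We build rules $\pi_k$ of increasing accuracy $a_k=(3/4)^k$. Let $\sigma_k\ge1$ be the first firing time of $\pi_k$, and define
$$g_k(z)=r(z)+\eta(z)Q_{k-1}(z^*),\qquad Q_k(z)=\E_z\,g_k(Z_{\sigma_k}) \ ,$$
$$L_k=\sum_{1\le t<\sigma_k}\delta(Z_t)+(V-g_k)(Z_{\sigma_k}) \ .$$
For $k\le0$, let $\pi_k$ fire only at $\dagger$, so that $Q_k=0$. By induction $g_k\le g$ and $L_k\ge0$, and $\E_zL_k=Q(z)-Q_k(z)$. Put $K=33$. We say that \emph{stage $k$ has cost $N_k\ge T$} if the following hold for all $z$.
\begin{itemize}
\item[(i)] $\E_zL_k\le a_k$ and $\E_zL_k^2\le Ka_k^2$.
\item[(ii)] $\|\pi_k\|_{a_k}\le K$ and $\|\kappa_{\pi_k}\|_{a_k}\le N_k$.
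\item[(iii)] $Q_k(z)$ and $g_k(z)$ have unbiased estimates of variance at most $a_k^2$ and cost at most $N_k$.
\end{itemize}
Stages $k\le0$ have cost $T$, because there $\E_zL_k\le1$ and, by the Markov property, $\E_zL_k^2\le3$.

We record three consequences. First, $\sigma_k$ is $a_k$-good. Second, $0\le g-g_{k+1}\le\eta a_k$, and $g_{k+1}$ has an unbiased estimate of variance at most $a_k^2/4$ and cost at most $N_k$. Third, the firings of $\pi_k$ cut a path into \emph{windows}. On average at most $K+1$ windows begin before an $a_k$-good time, so
\begin{equation}\label{windows}
\|F\|_{a_k} \ \le \ (K+1)\sup_z\E_z\sum_{t=1}^{\sigma_k}F(Z_t) \ .
\end{equation}

The next lemma discards most opportunities to stop. An opportunity can be skipped if another, about as good, is very likely to follow. Below, $C$ and $O(\cdot)$ involve only absolute constants.

\begin{lem}\label{thin}
Suppose stage $k$ has cost $N_k$, and put $a=a_k$. Let $D\ge1$ and $M\ge9$ be integers, and let $s$ satisfy $V-V^s\le a$ and $\|s\|_a\le D$. Then there is a rule $s'$ with
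$$V^s-V^{s'}\le9a/M,\qquad \|s'\|_a\le7(K+1)M^2 \ ,$$
$$\|\kappa_{s'}\|_a\le CD^3M^3(\|\kappa_s\|_a+N_k) \ .$$
\end{lem}

\begin{proof}
Put $G=g-Q_k$. A visit to $z\neq\dagger$ is a \emph{candidate} if $s$ fires and $\eta(z)\le1/M$. At a candidate, let $\widehat G$ be the average of $4DM^2$ estimates of $g_{k+1}-Q_k$, and let $\xi$ be its deviation from its mean. Then
$$G-a/M\le\widehat G-\xi\le G,\qquad \E\xi^2\le\frac{a^2}{(D+1)M^2} \ .$$
Give the candidate the label $\ell=\lfloor M\widehat G/a\rfloor$. The rule $s'$ fires if $s$ fires and one of the following holds.
\begin{enumerate}
\item $\eta(z)>1/M$.
\item The label satisfies $\ell>3M$.
\item The label satisfies $|\ell|\le3M$, and at least one of $M$ independent continuations from $z$ has no candidate of label $\ell$ at any time $1\le t<\sigma_k$.
\end{enumerate}
A label costs $O(DM^2N_k)$. A continuation costs $O(\|\kappa_s\|_a+D^2M^2N_k)$, since $\sigma_k$ is $a$-good. These costs are paid only when $s$ fires, which gives the bound on $\kappa_{s'}$.

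Now count the expected firings at times $1\le t<\sigma_k$. There are at most $M$ of the first kind, because $\E\sum_t\eta(Z_t)\le1$. The second kind requires $|\xi|>a$ or $\delta>a$, so there are at most $2$. For a candidate at time $t$, let $\lambda_t$ be the conditional probability that it is the last one with its label before $\sigma_k$. For each label, the $\lambda_t$ have expected sum at most one. A firing of the third kind has probability $1-(1-\lambda_t)^M\le M\lambda_t$, so there are at most $M(6M+1)$. Including time $\sigma_k$, the total is at most $7M^2$. Then (\ref{windows}) bounds $\|s'\|_a$.

We prove the bound on $V^s-V^{s'}$ by backward induction. At later states it gives $V^{s'}\ge V-2a$, and it gives $Q^{s'}(z)\ge Q^s(z)-9a/M$. It remains to show that, given that $s$ fires at $z$, we can collect $g(z)-9a/M$ on average while stopping only when $s'$ fires.

In the first two cases we stop at once. If $\ell<-3M$, then $G(z)\le-2a+|\xi_0|$, so continuing gives at least $Q_k(z)-2a\ge g(z)-|\xi_0|$.

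If $|\ell|\le3M$, stop at the first time $0\le\rho<\sigma_k$ at which $s'$ fires on a candidate of label $\ell$. Let $\Omega$ be the event that there is no such time. On $\Omega$, act optimally from time $\sigma_k$, which gives at least $g_k(Z_{\sigma_k})-2a$. At each candidate of label $\ell$ that we reach, we stop with probability $1-(1-\lambda_t)^M$. We pass it and find no other with probability $\lambda_t(1-\lambda_t)^M$. The first probability is at least $M$ times the second, so $\P(\Omega)\le1/M$.

On $\Omega^c$ the conditional mean of $g_k(Z_{\sigma_k})$ at time $\rho$ is $Q_k(Z_\rho)$. Hence our expected reward minus $Q_k(z)$ is at least
$$\E[G(Z_\rho);\Omega^c]-2a\,\P(\Omega) \ \ge \ \frac{(\ell-5)a}{M}-\E[\,|\xi_\rho|;\Omega^c] \ .$$
Also $G(z)\le(\ell+2)a/M+|\xi_0|$. Now average over $\xi_0$. The expected sum of $\xi_t^2$ over candidates at times $0\le t<\sigma_k$ is at most $a^2/M^2$. Each of the two noise terms therefore has mean at most $a/M$, and the total shortfall is at most $9a/M$.
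\end{proof}

Once only a bounded number of opportunities remain, the accuracy can be improved at a bounded multiple of the cost.

\begin{lem}\label{improve}
Suppose stage $k$ has cost $N_k$, and put $a=a_k$. Let $s$ satisfy $V-V^s\le a/20$ and $\|s\|_a\le D_1$, where $D_1=7(K+1)600^2$. Then $\pi_{k+1}$ can be chosen so that stage $k+1$ has cost $C(N_k+\|\kappa_s\|_a)$.
\end{lem}

\begin{proof}
Put $b=a/20$ and $g'=g_{k+1}$. Let the rule $u$ run $s$ twice and $\pi_k$ once, independently, and fire if any of them fires. Then $\|u\|_a\le D:=2D_1+K$. Let $\bar V$ and $\bar Q$ be the values for reward $g'$ when stopping is allowed only at firings of $u$. Since $0\le g-g'\le a/2$,
$$0\le V-\bar V\le0.55a,\qquad 0\le Q-\bar Q\le0.55a \ .$$

\emph{Estimating $\bar Q$.} Let $\nu\ge1$ be the first firing time of $u$. Define $R_0=Q_k-a$ and $R_{i+1}(z)=\E_z\max\{g',R_i\}(Z_\nu)$. The function $\bar Q$ is a fixed point of this iteration, so $\bar Q-2a\le R_i\le\bar Q$ for all $i$. Moreover,
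$$(\bar Q-R_{i+1})(z) \ \le \ \E_z\big[(\bar Q-R_i)(Z_\nu);\ g'(Z_\nu)<\bar Q(Z_\nu)\big] \ .$$
The first firing of $u$ at which $g'\ge\bar Q$ has mean reward $\bar Q(z)$, so it is an $a$-good time. By Markov's inequality it comes after the $i$th firing with probability at most $D/i$. Thus $\bar Q-R_i\le2aD/i$.

Let $F$ equal $g_k(Z_\nu)$ if $\pi_k$ fires at $\nu$, and $Q_k(Z_\nu)$ otherwise. Since $\nu\le\sigma_k$, its mean is $Q_k(z)$, and
$$R_{i+1}(z)=Q_k(z)+\E_z\big[\max\{g',R_i\}(Z_\nu)-F\big] \ .$$
The maximum is within $3a$ of $V(Z_\nu)$, and $0\le V(Z_\nu)-F\le L_k+a$. By (i), the expression in brackets has second moment $O(a^2)$.

Average $S$ samples of this expression. Estimate $R_i$ recursively, and replace each value of $g'$, $g_k$ and $Q_k$ by an average of $S$ estimates. By Minkowski's inequality, each step of the recursion adds $O(a/\sqrt S)$ to the root mean squared error. Choose first $i$ and then $S$ to be large absolute constants. For $\Delta=g'-\bar Q$, we obtain an estimate $\widehat\Delta=\Delta+\xi$ with $\E\xi^2\le(b/D)^2$, at cost $O(N_k+\|\kappa_s\|_a)$.

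\emph{The new rule.} When $u$ fires, let $\pi_{k+1}$ form $\widehat\Delta$ and fire with probability $\min\{1,\widehat\Delta_+/b\}$. Since $\|u\|_a\le D$, the cost bound in (ii) holds. For an $a$-good $\rho$,
$$\E_z\sum_{1\le t<\rho}(u\Delta_+)(Z_t)=\bar Q(z)-\E_z\bar V(Z_\rho)\le1.55a=31b \ .$$
Away from $\dagger$ we have $\pi_{k+1}\le u\Delta_+/b+u/D$. Allowing one firing at time $\rho$ gives $\|\pi_{k+1}\|_a\le33$, which proves (ii).

Write $\sigma=\sigma_{k+1}$, and let $J_t$ indicate that $u$ fires at time $t$. In what follows, sums start at $t=1$. Optional stopping gives
$$\bar Q(z)-Q_{k+1}(z)=\E_z\Big[\sum_{t<\sigma}J_t\Delta_+(Z_t)+\Delta_-(Z_\sigma)\Big] \ .$$
If $J_t=1$ and $t<\sigma$, then $\widehat\Delta<b$, so $\Delta_+$ is at most $|\xi_t|$ plus $b$ times the firing probability. These probabilities have expected sum at most one. At time $\sigma$ we have $\Delta_-\le|\xi_\sigma|$. By (\ref{scale}),
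$$A_\sigma \ \le \ \E_zL_{k+1} \ \le \ 0.55a+b+b\max\{1,A_\sigma/a\} \ .$$
This is impossible if $A_\sigma>a$. Hence $\sigma$ is $a$-good and $\E_zL_{k+1}\le0.65a\le a_{k+1}$.

For the second moment, note first that $\E_z\sum_{t\le\sigma}J_t\xi_t^2\le b^2$. If $J_t=1$ and $t<\sigma$, then $\delta\le a/2+b+|\xi_t|$, and so $\delta^2\le2a\delta+\xi_t^2$. For the times with $J_t=0$, use $(1-s)\delta\le V-V^s\le b$ and $1-u\le(1-s)^2$. Together these give
$$\E_z\sum_{t<\sigma}\delta(Z_t)^2 \ \le \ 2a^2+b^2+b(a+b) \ \le \ 3a^2 \ .$$
By the Markov property, the cross terms in $\E_z(\sum_{t<\sigma}\delta(Z_t))^2$ total at most $2a^2$. Finally, $(V-g')(Z_\sigma)\le0.55a+|\xi_\sigma|$, which has second moment at most $a^2$. Thus $\E_zL_{k+1}^2\le(\sqrt5+1)^2a^2\le Ka_{k+1}^2$, proving (i).

\emph{An unbiased estimate.} Run the chain until $\sigma$. Let $I_t$ indicate the firings of an independent run of $\pi_k$ along the path. Consider the martingales
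\begin{eqnarray*}
{\cal M}_t &=& Q_k(Z_t)-Q_k(z)+\sum_{i=1}^tI_i\,(g_k-Q_k)(Z_i) \ ,\\
{\cal M}^*_t &=& \sum_{i=1}^t\big(V(Z_i)-Q(Z_{i-1})\big) \ .
\end{eqnarray*}
The variable
$$g'(Z_\sigma)-{\cal M}_\sigma \ = \ Q(z)-L_{k+1}+({\cal M}^*-{\cal M})_\sigma$$
has mean $Q_{k+1}(z)$. Over a complete window of $\pi_k$, the change in ${\cal M}^*-{\cal M}$ is that window's $L_k$ minus its conditional mean. So the squared increments in a window have expected sum at most $Ka^2$. Since $\sigma$ is $a$-good, $\E_z({\cal M}^*-{\cal M})_\sigma^2\le K(K+1)a^2$. The displayed variable therefore has variance $O(a^2)$.

Its left side uses on average at most $2K+3$ values of $g'$, $g_k$ and $Q_k$. Replacing them by independent unbiased estimates preserves the mean and adds $O(a^2)$ to the variance. Averaging a constant number of runs proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{calls}(a)]
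To build stage $k+1$, we thin first with cheap early stages and then with more accurate ones. Halving the distance to $k+1$ each time keeps the product of the overheads small.

Let $J$ be the least power of two with $2^J\ge T$. Put $M_j=300\cdot2^j$ and $D_j=7(K+1)M_j^2$. Let $s_{2J}$ always fire, so that its cost is zero and $\|s_{2J}\|_a\le T\le D_{2J}$ for every $a$. For $j=J,J/2,\dots,1$, obtain $s_j$ from $s_{2j}$ by Lemma \ref{thin}, using stage $k+1-j$, $D=D_{2j}$ and $M=M_j$. The accumulated loss is at most
$$\sum_{j\ge1}\frac{9a_{k+1-j}}{M_j} \ = \ 0.045\,a_k \ .$$
This bound and the monotonicity of $\|\cdot\|_a$ verify the hypotheses at each application. They also show that $s_1$ satisfies the hypotheses of Lemma \ref{improve}.

Let $t_j=\|\kappa_{s_j}\|_{a_{k+1-j}}$. Lemma \ref{thin} gives $t_j\le C^j(t_{2j}+N_{k+1-j})$. Since $1+2+4+\dots+j<2j$, Lemma \ref{improve} gives an absolute constant $A\ge1$ with
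$$N_{k+1} \ \le \ \sum_{j=1}^JA^jN_{k+1-j} \ .$$
By induction, $N_k\le T(2A)^{k+J}$ for $k\ge-J$.

Take the least $k$ with $a_k\le n^{-1/2}$. Then $k+J=O(\log n)$, so $N_k=n^{O(1)}$. Report one minus the estimate of $Q_k(z_0)$, clipped to $[0,1]$. By Lemma \ref{bias}, the truncation bound, (i) and (iii), its mean squared error is $O(1/n)$. It uses at most $Hn^{C}$ calls on average. Abort and report zero if it needs more than $Hn^{C+1}$ calls. By Markov's inequality this adds at most $1/n$ to the error. Choosing $n=\lfloor(B/H)^{1/(C+1)}\rfloor$ gives the stated rate. If this is less than $2$, the bound is trivial.

Each procedure runs its simulations one after another and holds $O(1)$ sessions besides those of its subroutines. Stage $k+1$ reaches stage $k+1-j$ through $O(j)$ nested procedures. The number of sessions is therefore $O(k+J)=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{calls}(b)]
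Contexts again have levels and hidden signs. Let $H'=\lfloor H/2\rfloor$. A context of level $0$ begins a run of $H'$ turns. Everything in the run is fixed except the last answer, which is deterministic for sign $+$ and a fair bit for sign $-$. Write $c_j\pm\Delta_j$ for the mean value at level $j$ given the sign. Then $c_0=3/4$ and $\Delta_0=1/4$.

Let $L$ be a large absolute constant and put $\theta_i=2^{-i}$ for $1\le i\le L$. A context of level $j+1$ and sign $\pm$ holds a hidden $\theta$. It equals each of $\theta_i$ and $-\theta_i$ with probability $(1\pm\theta_L/\theta_i)/(8L)$, and is zero otherwise. The LLM answers with a fair bit. Answer $1$ leads to a fresh context of level $j$ whose sign has mean $\theta$. Answer $0$ leads to a known last turn whose most likely answer has probability $c_j$. Other answers end the conversation. The value is $(c_j+\Delta_j\theta_+)/2$, so
$$\Delta_j=\lambda^j/4,\qquad \lambda:=\theta_L/16 \ .$$

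Suppose a context of level $j$ has a fair sign and is explored adaptively with a bounded number $\tau$ of calls. Let $\mu$ be the posterior mean of the sign. We claim that
\begin{equation}\label{info}
\E\mu^2\le\beta_j\,\E\tau,\qquad \beta_j:=(\lambda^2/2)^j/H' \ .
\end{equation}
This holds for $j=0$, since then $\mu=0$ unless $\tau\ge H'$.

For level $j+1$, let $\P_\theta$ be the law of the observations given $\theta$. Under $\P_0$, let $\mu_1,\mu_2,\dots$ be the running posterior means of the children's signs. These signs are independent given the observations, so
$$d\P_\theta/d\P_0=\prod_l(1+\theta\mu_l) \ .$$
Put $S=\sum_l\mu_l$ and $U=\sum_l\mu_l^2$. Apply (\ref{info}) to each child, treating the others as private randomness. At the final time this gives $\E_0S^2=\E_0U\le\beta_j\E_0\tau$. Let $X$ be the maximum over time of $S^2+U$. Doob's inequality for the vector martingale $(S,\mu_1,\mu_2,\dots)$ gives $\E_0X\le8\beta_j\E_0\tau$.

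Let $\Lambda_i$ be the average of the likelihood ratios for $\theta_i$ and $-\theta_i$. Their logarithms lie between $\pm\theta_iS-\theta_i^2U$ and $\pm\theta_iS$. If $\theta_i^2X\le1$, the linear terms cancel and $|\Lambda_i-1|\le C\theta_i^2X$. A call changes only one $\mu_l$, so $\Lambda_i\le e^2$ at the first time that $\theta_i^2(S^2+U)>1$. Optional stopping gives $\E_0[\Lambda_i;\theta_i^2X>1]\le e^2\,\P_0(\theta_i^2X>1)$. Hence
$$\E_0\frac{(\Lambda_i-1)^2}{\Lambda_i+1} \ \le \ C\,\E_0\min\{1,\theta_i^4X^2\} \ .$$

Relative to $\P_0$, the likelihoods of the parent's two signs are $\Lambda\pm\Gamma$, where
$$\Lambda=\frac34+\frac1{4L}\sum_i\Lambda_i\ \ge\ \frac1{4L}\sum_i(\Lambda_i+1),\qquad \Gamma=\frac{\theta_L}{4L}\sum_i\frac{\Lambda_i-1}{\theta_i} \ .$$
Use Cauchy--Schwarz and the geometric sum $\sum_i\min\{\theta_i^{-2},\theta_i^2X^2\}\le3X$ to get
$$\E\mu^2=\E_0\frac{\Gamma^2}{\Lambda} \ \le \ \frac{\theta_L^2}{4L}\sum_i\theta_i^{-2}\,\E_0\frac{(\Lambda_i-1)^2}{\Lambda_i+1} \ \le \ \frac{C\theta_L^2}{L}\,\beta_j\,\E_0\tau \ .$$
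Here $C$ does not depend on $L$, and $\E_0\tau\le\frac43\E\tau$ because $\Lambda\ge3/4$. Taking $L$ large proves (\ref{info}).

Let $k$ be the least integer with $\beta_kB\le1$. Since $\lambda^2/2\le2^{-11}$ and $B\le2^H$, we have $k\le\lceil H/11\rceil\le H/2$. A context of level $k$ therefore fits within $H$ turns. Let the first contexts have level $k$, with signs of mean $0$ in one model and mean $1/2$ in another. The two errors differ by $\Delta_k/2$. By the product formula, the Kullback--Leibler divergence between the two laws of observations is
$$-\E_0\sum_l\log(1+\mu_l/2) \ \le \ \E_0U/4 \ \le \ \beta_kB/4 \ \le \ 1/4 \ .$$
Pinsker's inequality and the two-point testing bound give $R_d(B,H)\ge c\lambda^{2k}$. Minimality of $k$ gives $(\lambda^2/2)^k\ge(\lambda^2/2)H'/B$. This proves (b) with $\gamma=\log2/\log(2/\lambda^2)$. Decreasing $\gamma$ weakens both (a) and (b), so one value serves for both.
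\end{proof}

\paragraph{Possible Extensions.}
Two gaps remain open. For long conversations, Theorem \ref{sessions} places the base of the geometric decay in $d$ between $1/4$ and $3/4$. Theorem \ref{calls} places the exponent in $B/H$ strictly between $0$ and $1$, without identifying it. A practical estimator would need a cheaper replacement for the nested simulation in Lemma \ref{improve}, and the explicit correction $Y$ in the proof of Theorem \ref{sessions} is a natural candidate.

\begin{thebibliography}{99}
\bibitem{nowak} R. Nowak. Estimating the self-consistency of LLMs. arXiv preprint, September 2025.
\bibitem{mehta} A. Mehta. When agents disagree with themselves: Behavioral consistency as an uncertainty signal for LLM agents. arXiv:2602.11619.
\bibitem{abich} H. Abichandani, P. Chong, A. Ghosh, and D. Dahlmeier. Recursive semantic divergence for LLM agent consistency. arXiv:2610.33012.
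\bibitem{giles} M. B. Giles and T. Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. arXiv:1708.05531.
\bibitem{kearns} M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49, 2002.
\bibitem{sen} B. \c{S}en, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
\bibitem{beck} C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
\bibitem{goldberg} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
\bibitem{glasserman} N. Chen and P. Glasserman. Additive and multiplicative duals for American option pricing. \emph{Finance and Stochastics} 11, 2007.
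\bibitem{kolodko} A. Kolodko and J. Schoenmakers. Iterative construction of the optimal Bermudan stopping time. \emph{Finance and Stochastics} 10, 2006.
\bibitem{andersen} L. Andersen and M. Broadie. Primal-dual simulation algorithm for pricing multidimensional American options. \emph{Management Science} 50, 2004.
\bibitem{hoover} D. N. Hoover and H. J. Keisler. Adapted probability distributions. \emph{Transactions of the American Mathematical Society} 286, 1984.
\bibitem{dewa} P. Dewasurendra. The price of a kink: Optimal estimation of nested expectations. Preprint, 2026, doi:10.5281/zenodo.25747611. Cited as described in \cite{nguyen}.
\bibitem{nguyen} S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
\bibitem{lee} J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.
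\end{thebibliography}

\end{document}
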